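\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lns}{L_{\mathrm{ns}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\allowdisplaybreaks

\title{Word2vec beyond the spectral regime:\\ global guarantees for every corpus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Word2vec is trained by stochastic gradient ascent on a nonconcave functional. We prove a global guarantee for the exact, unregularized functional without any model for the data. For $n$ words and embedding dimension $\tilde O(\sqrt n)$, one pass over $\tilde O(n)$ examples from a small random start gives an embedding that is nearly as good as every embedding of bounded norm, in every dimension. The ascent we analyze samples its gradient from the current model, gives different coordinates different step sizes, and limits how often a vector is updated in an epoch. In dimension $d$ it leaves only $\tilde O(n/d^2)$ large singular values in the averaged gradient. As a consequence the nonlinearity is beneficial, which answers a question of Jaffe et al.: every sparse co-occurrence matrix is learned in polylogarithmic dimension, while the associated spectral method can require dimension linear in $n$. The main new tool is a bound on the Fisher information that training reveals about its own initialization.
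\end{abstract}

\section{Introduction}

Consider a vocabulary of $n$ words, and let $P_{ij}$ be the probability of seeing context $j$ next to word $i$. For now we assume that all words, and all contexts, are equally frequent, so that $P$ is doubly stochastic. This assumption is dropped in \S3.2. Word2vec \cite{mikolov} assigns a vector $w_i\in\R^d$ to each word and a vector $v_j\in\R^d$ to each context. We write them as the rows of $W,V\in\R^{n\times d}$ and put $Z=WV^T$. The vectors are trained to increase the functional
\begin{equation}\label{eq:L}
L(Z)=\sum_{i,j}P_{ij}Z_{ij}-\sum_i\log\Big(\sum_j e^{Z_{ij}}\Big)
\end{equation}
or its cheaper negative sampling version
\begin{equation}\label{eq:Lns}
\Lns(Z)=\sum_{i,j}P_{ij}\log\sigma(Z_{ij})+\frac1n\sum_{i,j}\log\sigma(-Z_{ij}),
\qquad \sigma(z)=\frac1{1+e^{-z}}.
\end{equation}
Neither is concave in $(W,V)$.

Jaffe, Kluger, Lindenbaum, Patsenker, Peterfreund and Steinerberger \cite{jaffe} expanded \eqref{eq:L} at the origin. They found that for small vectors word2vec is governed by the leading singular vectors of $P-\frac1n\mathbf 1$, where $\mathbf 1$ is the all-ones matrix. Their aim was to obtain provable guarantees for word2vec. They also asked whether the part of word2vec that this spectral method misses is useful, and through what mechanism.

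We address both points by following the training far from the origin. Write $\tilde O$ for bounds up to powers of $\varepsilon^{-1}\log n$. For every $P$, in dimension $d=\tilde O(\sqrt n)$, a form of stochastic gradient ascent produces after $\tilde O(n)$ steps an embedding $\hat Z$ with
\begin{equation}\label{eq:intro}
\E\,L(\hat Z)\ \ge\ L(W^*V^{*T})-\varepsilon\big(n+\|W^*\|_F^2+\|V^*\|_F^2\big)
\end{equation}
for all $W^*,V^*$ with any number of columns. The same holds for $\Lns$. We assume no spectral gap, low rank or generative model. The algorithm uses no weight decay, projection or spectral initialization.

For smaller $d$ there is one more error term, of order $n/d^2$ times the operator norm of $W^*V^{*T}$. For sparse $P$ this term is already negligible in polylogarithmic dimension, and it yields an exponential separation from the spectral method.

The algorithm, given in \S3.1, differs from the usual implementation in three ways. The model's side of the gradient is estimated from one sample. The $d$ coordinates have a range of step sizes. A vector that has been used too often pauses until the next epoch. The last rule is almost never triggered for \eqref{eq:Lns}, and for \eqref{eq:L} it affects at most an $\varepsilon$ fraction of the vectors at a time.

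\section{Motivation and related works}

Levy and Goldberg \cite{levy} showed that, without a constraint on the dimension, \eqref{eq:Lns} is maximized by the pointwise mutual information $\log(nP_{ij})$. Arora et al.\ \cite{arora} gave a generative model in which this matrix has nearly low rank. For $d\ll n$, Davison, Morgan and Ward \cite{davison} describe the optimizers on stochastic block models. On the side of training, Harker and Bhaskara \cite{harker} analyze block models while the vectors stay small, and Karkada et al.\ \cite{karkada} study the dynamics of the quartic Taylor approximation. Both works concern the spectral regime of \cite{jaffe}. Choi, Wang and Huang \cite{choi} study factorized transition models using perturbed gradient descent and a low-rank comparison matrix. We know of no earlier bound like \eqref{eq:intro} for arbitrary $P$ and $d=o(n)$.

For other factorized problems, unregularized gradient descent is known to recover a planted low-rank matrix from random measurements \cite{stoger,ma}. With a constraint or a penalty, local optima are often global once the rank exceeds the square root of the number of constraints or samples \cite{boumal,du}, and they can be approximately global at much smaller rank \cite{mei}. These landscape results do not describe a single unregularized pass over the data. Regret bounds against matrices of bounded norm were obtained by Hazan, Kale and Shalev-Shwartz \cite{hazan} with matrix multiplicative weights, which maintains a full matrix.

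Gradient ascent on a factor imitates multiplicative weights when the updates commute \cite{amid,garber}. Two recent papers on Oja's algorithm treat the noncommuting case: a fixed step size can have linear regret \cite{ojalower}, while a random step size is nearly optimal \cite{ojaupper}. The principle that a spread of step sizes overcomes noncommutativity should be credited to \cite{ojaupper}, and Lemma~\ref{lem:analytic} is the form of it that we need. Complex rotation of a matrix product is also the method of \cite{sutter}, and giving different units different step sizes was proposed in \cite{blier}.

The gains in these works on Oja's algorithm are linear and are fixed before the initial vector is drawn. In word2vec every update depends on the current embedding. The training could therefore keep all $d$ columns nearly orthogonal to a direction in which they ought to grow. Our main technical contribution, Theorem~\ref{thm:fisher}, controls this feedback. Its proof uses the Bayesian Cram\'er--Rao inequality \cite{gill}. The threshold $d^2\approx n$ is analogous to the fact that $d$ samples can answer about $d^2$ adaptive queries when the answers are noisy \cite{dwork,bassily}.

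\section{Results}

The algorithm and the main theorem are in \S3.1. In \S3.2 we state the underlying result for arbitrary texts, and in \S3.3 the two estimates on which it rests. Proofs are in \S4 and applications in \S5. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the sum of the singular values. The symbol $\lesssim$ hides absolute constants, and $n\ge2$ throughout.

\subsection{Training is nearly globally optimal}

An \emph{example} is a triple $(i,j,\cC)$ consisting of a word $i$, a set of candidates $\cC\subseteq\{0,1,\dots,n\}$ and an answer $j\in\cC$. Here $0$ is a dummy context, with $v_0=0$ and $Z_{i0}=0$ always. The log-likelihood of the example is
\[
\ell(Z)=Z_{ij}-\log\sum_{k\in\cC}e^{Z_{ik}} .
\]
Both functionals are averages of such terms.
\begin{itemize}
\item For $L$, draw $(i,j)$ with probability $P_{ij}/n$ and take $\cC=\{1,\dots,n\}$. Then $\E\ell=L/n$.
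\item For $\Lns$, toss a fair coin. On heads take $(i,j,\{0,j\})$ with $(i,j)$ drawn as above. On tails take $(i,0,\{0,j\})$ with $(i,j)$ uniform. Then $\E\ell=\Lns/(2n)$.
\end{itemize}

\paragraph{The algorithm.}
Let $U\in\R^{2n\times d}$ have rows $u_i=w_i$ and $u_{n+j}=v_j$. The input is a sequence of $N$ examples, cut into $T$ consecutive \emph{epochs}, and a positive integer \emph{budget} $b_a$ for each row $a$. The dimension is $d=2Tm$ for an integer $m$. Let $\Theta$ be the $d\times d$ diagonal matrix in which each of the numbers
\[
\theta_g=\frac{g}{2T},\qquad g=1,\dots,2T,
\]
occurs $m$ times. The entries of the initial matrix $U_0$ are independent $N(0,d^{-2})$ variables. A row is \emph{resting} if it has already been used $b_a$ times in the current epoch. The dummy context never rests and is never updated. The example $(i,j,\cC)$ is processed as follows.
\begin{enumerate}
\item If $w_i$ or $v_j$ is resting, skip the example. Otherwise delete the resting contexts from $\cC$.
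\item Draw a \emph{guess} $k\in\cC$ with probability proportional to $e^{\langle w_i,v_k\rangle}$. The rows $w_i,v_j,v_k$ count as used.
\item If $k\ne j$, update simultaneously
\[
w_i\leftarrow w_i+\frac{\Theta(v_j-v_k)}{8b_i},\qquad
v_j\leftarrow v_j+\frac{\Theta w_i}{8b_{n+j}},\qquad
v_k\leftarrow v_k-\frac{\Theta w_i}{8b_{n+k}} .
\]
\end{enumerate}
Averaged over the guess, the change in $u_a$ is $\Theta\nabla_{u_a}\ell/(8b_a)$, where $\ell$ is computed with the remaining candidates. We write $U_t$ and $Z_t$ for the state after $t$ examples.

The \emph{output} $\hat Z$ is taken just before a uniformly random step $t\in\{1,\dots,N\}$. For $\Lns$ it is simply $Z_{t-1}$. For $L$ we neutralize the resting rows by means of one extra coordinate. If $\cA\subseteq\{1,\dots,n\}$ is the set of contexts that are not resting, the rows that are not resting become
\begin{equation}\label{eq:output}
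\hat w_i=\Big(w_i,\ \log\frac1{|\cA|}\sum_{k\in\cA}e^{\langle w_i,v_k\rangle}\Big),\qquad \hat v_j=(v_j,0).
\end{equation}
The resting rows become $\hat w_i=0$ and $\hat v_j=(0,1)$, and $\hat Z=\hat W\hat V^T$. This gives probability $1/n$ to every pair with a resting member. It changes nothing if no row is resting.

\begin{theorem}[Global guarantee]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $P$ be doubly stochastic, let $0<\varepsilon<1$, and put $\gamma=\lceil C_0\varepsilon^{-1}\log n\rceil$. Run the algorithm on $N=\gamma^{19}n$ independent examples, with $T=\gamma^4$ epochs of equal length, all budgets equal to $T^4$, and any dimension $d\le n$ divisible by $2T$. Then for every $Z\in\R^{n\times n}$,
\[
\E\,L(\hat Z)\ \ge\ L(Z)-\varepsilon\Big(n+\|Z\|_*+\gamma^{47}\,\frac{n}{d^2}\,\|Z\|\Big).
\]
The same holds for $\Lns$, with its own examples and output.
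\end{theorem}

Since $\|Z\|\le\|Z\|_*$ and $2\|W^*V^{*T}\|_*\le\|W^*\|_F^2+\|V^*\|_F^2$, we obtain \eqref{eq:intro} as soon as $d\ge\gamma^{24}\sqrt n$. The powers of $\gamma$ are chosen to keep the proofs short. The theorem is asymptotic in nature and does not suggest practical parameters.

\subsection{Arbitrary texts and the spectrum of the gradient}

We now fix any sequence of examples, in any order and with any word frequencies. The only randomness is that of $U_0$ and the guesses. Put
\[
H=\sum_{a}b_a,\qquad \Lambda=\log(Hd).
\]
In Theorems~\ref{thm:text}--\ref{thm:fisher} we assume that
\begin{equation}\label{eq:standing}
T\ge\Lambda\qquad\text{and}\qquad b_a\ge T^4\quad\text{for all }a .
\end{equation}
Let $i_t,j_t,k_t$ be the word, the answer and the guess at step $t$. Let $\ell_t$ be the log-likelihood of that example after the resting contexts are deleted, and put $\ell_t=0$ if it is skipped. Counting only steps that are not skipped, define for $1\le i,j\le n$
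\[
R_{ij}=\frac{\#\{t:i_t=i,\ j_t=j\}-\#\{t:i_t=i,\ k_t=j\}}{T\sqrt{b_ib_{n+j}}},
\qquad
\tilde Z_{ij}=\sqrt{b_ib_{n+j}}\;Z_{ij}.
\]
Thus $R$ compares the co-occurrences in the text with those generated by the model. It is the normalized sum of the stochastic gradients with respect to $Z$.

\begin{theorem}[Arbitrary texts]\label{thm:text}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\|R\|\le2$, and the number $r$ of singular values of $R$ that exceed $2000\sqrt{\Lambda/T}$ satisfies
\[
\E\,r\ \lesssim\ \frac{HT^7\Lambda^2}{d^2}.
\]
\item[(b)] For every $Z\in\R^{n\times n}$,
\[
\frac1T\,\E\sum_{t=1}^N\big(\ell_t(Z)-\ell_t(Z_{t-1})\big)\ \lesssim\
\sqrt{\frac{\Lambda}{T}}\,\|\tilde Z\|_*+\frac{HT^7\Lambda^2}{d^2}\,\|\tilde Z\|+\frac{H\Lambda}{T}.
\]
\end{enumerate}
\end{theorem}

For negative sampling one can choose $b_a$ larger than the number of occurrences of $a$ in any epoch. Then no row ever rests, and frequent words take smaller steps. Note that $H$ grows with the length of the text. The regime of interest is $H=\tilde O(n)$, as in Theorem~\ref{thm:main}.

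Part (a) describes the mechanism. At the origin the gradient of $L$ is $P-\frac1n\mathbf 1$, which may have almost $n$ large singular values. The quadratic approximation of \cite{jaffe} has gradient $P-\frac1n\mathbf 1-Z/n$, so an embedding of dimension $d$ removes at most $d$ of them. Along the nonlinear ascent, only $\tilde O(n/d^2)$ large singular values survive in the averaged gradient. Part (b) converts this into a bound on the likelihood of individual embeddings.

\subsection{The vectors stay small and few directions expand}

Although nothing in the algorithm penalizes large vectors, they grow only polynomially in $T$.

\begin{theorem}[Boundedness]\label{thm:norm}
Let $B$ be the least number such that $\|w_i\|^2\le B$ and $\|v_j\|^2\le T^2B$ for all $i,j$ throughout the run. Then $\E B^2\lesssim T^2\Lambda^2$.
\end{theorem}

Once the guesses are known, the dynamics is linear. Let $e_a$ be the standard basis of $\R^{2n}$. Put $f_j=e_{n+j}$ for $j\ge1$, $f_0=0$ and $D=\operatorname{diag}(b_a)$. Define
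\[
E_t=e_{i_t}(f_{j_t}-f_{k_t})^T+(f_{j_t}-f_{k_t})e_{i_t}^T,
\qquad
\Phi_t(\theta)=\Big(I+\frac\theta8D^{-1}E_t\Big)\cdots\Big(I+\frac\theta8D^{-1}E_1\Big),
\]
with $E_t=0$ at skipped steps. Then $U_t=U_{t-1}+\frac18D^{-1}E_tU_{t-1}\Theta$. In other words, a column with step size $\theta_g$ equals $\Phi_t(\theta_g)$ applied to its initial value.

The matrix $\Phi_N(\theta_g)$ could a priori be exponentially large in $T$. If it were independent of $U_0$, Theorem~\ref{thm:norm} would exclude this. The next theorem says that the dependence matters in only a few directions.

\begin{theorem}[Few expanding directions]\label{thm:fisher}
There is a random subspace $\cS\subseteq\R^{2n}$ with $\E\codim\cS\lesssim HT^7\Lambda^2/d^2$ such that
\[
\|\Phi_N(\theta_g)x\|\le Hd^2\|x\|\qquad\text{for all }x\in\cS\text{ and }g=1,\dots,2T .
\]
\end{theorem}

Informally, the square of $d$ arises as follows. A guess depends on $U_0$ only through sums over $d$ coordinates, so it reveals about $1/d$ units of information. Hiding one direction from all the columns takes about $d$ units.

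\subsection{Outlook}

The argument has three steps.
\begin{enumerate}
\item The vectors stay small, and the guesses reveal little about $U_0$. Hence $\Phi_N(\theta_g)$ expands few directions.
\item This holds for a whole range of step sizes. Hence $\Phi_N'(0)$, which is essentially $R$, has few large singular values.
\item The functionals are concave in $Z$. Hence a small averaged gradient gives near-optimality.
\end{enumerate}
We do not know whether \eqref{eq:intro} holds in polylogarithmic dimension for all $P$. Nor do we know whether it holds with a single step size, or with the guess replaced by its expectation. Our proof uses both the spread of step sizes and the noise of the guess.

\section{Proofs}

Each proof uses only results whose proofs come after it. Condition \eqref{eq:standing} implies $T\ge2$, $H\ge2nT^4$ and $1\le\log(2n)\le\Lambda\le T$. Row $a$ is used at most $Tb_a$ times in all, so at most $TH$ steps are not skipped.

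\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $b=T^4$, so that $H=2nb$, $\tilde Z=bZ$, and each epoch has $nb/\gamma$ examples. Since $2T\le d\le n$, we have $\Lambda\le6\log n\le\gamma$ for large $C_0$, and \eqref{eq:standing} holds. Apply Theorem~\ref{thm:text}(b) conditionally on the examples and multiply by $nT/N=\gamma/b$. This gives
\begin{align}
\frac nN\,\E\sum_t\big(\ell_t(Z)-\ell_t(Z_{t-1})\big)
&\lesssim\frac{\sqrt\Lambda}{\gamma}\|Z\|_*+\gamma^{45}\Lambda^2\frac n{d^2}\|Z\|+\frac{n\Lambda}{\gamma^3}\notag\\
&\le\frac\Lambda\gamma\Big(n+\|Z\|_*+\gamma^{47}\frac n{d^2}\|Z\|\Big).\label{eq:avg}
\end{align}
Let $\ell_t^0$ be the log-likelihood of the original example $t$, before any deletion or skipping. Clearly $\ell_t^0\le\ell_t\le0$. Let $\hat Z_t$ be the output that would be taken just before step $t$. We claim that
\begin{equation}\label{eq:rest}
\E\big[\ell_t(Z_{t-1})-\ell_t^0(\hat Z_t)\big]\lesssim\frac{\log n}{\gamma}.
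\end{equation}

Consider first $L$. By counting uses, at most $n/\gamma$ words and $2n/\gamma$ contexts are resting at any time. Since $i_t$ and $j_t$ are each uniform given the past, step $t$ is skipped with probability at most $3/\gamma$. In that case $\ell_t=0$ and $\ell_t^0(\hat Z_t)=-\log n$. Otherwise \eqref{eq:output} gives
\[
\ell_t^0(\hat Z_t)=\ell_t(Z_{t-1})+\log(|\cA|/n)\ge\ell_t(Z_{t-1})-4/\gamma .
\]
This proves \eqref{eq:rest} for $L$.

For $\Lns$, the number of examples in an epoch that contain a given row, as word or candidate, is binomial with mean $b/\gamma$. It reaches $b$ with probability at most $(e/\gamma)^b\le e^{-b}$. So the probability that any row ever rests is at most $p=2nTe^{-b}\le Te^{T-T^4}$. If no row rests, then $\ell_t=\ell_t^0$. In all cases $-\ell_t^0(Z_{t-1})\le1+TB$. By Cauchy--Schwarz and Theorem~\ref{thm:norm}, the left side of \eqref{eq:rest} is $\lesssim\sqrt p\,T^2\Lambda\lesssim1/\gamma$.

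Example $t$ is independent of $\hat Z_t$. Hence $\E\ell_t^0(\hat Z_t)=\E L(\hat Z_t)/n$ and $\E\ell_t(Z)\ge\E\ell_t^0(Z)=L(Z)/n$. For $\Lns$ the same holds with $2n$ in the denominators. Combining \eqref{eq:avg} and \eqref{eq:rest} gives the asserted inequality with $\varepsilon$ replaced by an absolute multiple of $(\log n)/\gamma\le\varepsilon/C_0$. It remains to choose $C_0$ large.
\end{proof}

The next lemma passes from a finite set of step sizes to the derivative at zero.

\begin{lemma}\label{lem:analytic}
Let $T$ be a positive integer and $M\ge1$. Suppose that a polynomial $h$ satisfies
\begin{enumerate}
\item[(i)] $|h(\theta)|\le2^T$ for complex $|\theta|\le2$;
\item[(ii)] $|h(\theta)|\le2$ for purely imaginary $|\theta|\le1$;
\item[(iii)] $|h(g/2T)|\le M$ for all integers $|g|\le2T$.
\end{enumerate}
Then $|h'(0)|\le48e\sqrt{T\log(7TM)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:text}]
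(a) Put $A_t=\frac18D^{-1/2}E_tD^{-1/2}$, a real symmetric matrix, and
\[
\Psi(\theta)=D^{1/2}\Phi_N(\theta)D^{-1/2}=(I+\theta A_N)\cdots(I+\theta A_1).
\]
Then
\begin{equation}\label{eq:deriv}
\Psi'(0)=\sum_tA_t=\frac T8\begin{pmatrix}0&R\\R^T&0\end{pmatrix}.
\end{equation}
We verify the three hypotheses of the lemma for suitable matrix elements of $\Psi$.

Fix an epoch and let $\bar A=\sum_t|A_t|$ over that epoch, with absolute values taken entrywise. A row of $|E_t|$ has sum at most $2$, and vanishes unless that row is used. So $D^{-1/2}\bar AD^{1/2}$ has row sums at most $1/4$. As $\bar A$ is symmetric, $\|\bar A\|\le1/4$. Summing over the epochs in \eqref{eq:deriv} gives $\|R\|\le2$.

Start the epoch with a vector $x\in\mathbb C^{2n}$ and iterate $x_t=(I+\theta A_t)x_{t-1}$. Let $\bar x$ be the entrywise maximum of $|x|$ and all the $|x_t|$ in the epoch. Then $\bar x\le|x|+|\theta|\bar A\bar x$ entrywise. For $|\theta|\le2$ this gives $\|\bar x\|\le2\|x\|$, and therefore
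\begin{equation}\label{eq:growth}
\|\Psi(\theta)\|\le2^T\qquad(|\theta|\le2).
\end{equation}
Now let $\theta$ be purely imaginary with $|\theta|\le1$. The cross term in $\|x_t\|^2$ vanishes because $A_t$ is symmetric. Since $\|E_t\|^2\le2$,
\[
\|x_t\|^2-\|x_{t-1}\|^2=|\theta|^2\|A_tx_{t-1}\|^2\le\frac1{32T^4}\sum_{a\text{ used at step }t}\frac{\bar x_a^2}{b_a}.
\]
Over the epoch these increments add up to at most $\|\bar x\|^2/(32T^4)\le\|x\|^2/(8T^4)$. Hence
\begin{equation}\label{eq:unitary}
\|\Psi(\theta)\|\le\Big(1+\frac1{8T^4}\Big)^{T/2}\le2\qquad(\theta\text{ imaginary},\ |\theta|\le1).
\end{equation}

Let $\cS$ be the subspace in Theorem~\ref{thm:fisher}, and let $\cS'$ be the space of all $y\in\R^n$ with $(0,y)\in D^{1/2}\cS$. Its codimension in $\R^n$ is at most $\codim\cS$. Take a unit vector $y\in\cS'$ and put $x=(0,y)$. Then $\|\Psi(\theta_g)x\|\le\sqrt H\cdot Hd^2\le(Hd)^2$ for every $g$. The matrix $J=\operatorname{diag}(I_n,-I_n)$ satisfies $JA_tJ=-A_t$ and $Jx=-x$. So $\Psi(-\theta)x=-J\Psi(\theta)x$, and the same bound holds at $-\theta_g$. It holds trivially at $0$.

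For any real unit vector $x'$, the polynomial $h(\theta)=x'^T\Psi(\theta)x$ now satisfies the hypotheses of Lemma~\ref{lem:analytic} with $M=(Hd)^2$, by \eqref{eq:growth} and \eqref{eq:unitary}. Since $7T\le H$, we have $\log(7TM)\le3\Lambda$. Maximizing over $x'$ and using \eqref{eq:deriv},
\[
\|Ry\|\le\frac8T\cdot48e\sqrt{3T\Lambda}\le2000\sqrt{\Lambda/T}.
\]
The min-max principle gives $r\le\codim\cS$, which proves (a).

(b) Put $\zeta_t=\langle w_{i_t},v_{j_t}-v_{k_t}\rangle$, evaluated before the update, with $\zeta_t=0$ at skipped steps. The function $\ell_t$ is concave. At a step that is not skipped, its derivative at $Z_{t-1}$ in a direction $Z'$ is the mean of $Z'_{i_tj_t}-Z'_{i_tk_t}$ over the guess. Therefore
\begin{equation}\label{eq:concave}
\E\sum_t\big(\ell_t(Z)-\ell_t(Z_{t-1})\big)\le T\,\E\langle R,\tilde Z\rangle-\E\sum_t\zeta_t .
\end{equation}
By von Neumann's trace inequality,
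\[
\langle R,\tilde Z\rangle\le2000\sqrt{\Lambda/T}\,\|\tilde Z\|_*+2r\|\tilde Z\|,
\]
and part (a) bounds the expectation of the right side.

For the last term of \eqref{eq:concave}, consider $\Pi_t=\tr(U_t^TDU_t\Theta^{-1})\ge0$. We have $\E\Pi_0\le2TH/d\le H$. At a step that is not skipped, $\tr(U_{t-1}^TE_tU_{t-1})=2\zeta_t$ and $\|E_tU_{t-1}\|_F^2\le4T^2B+2B$. Hence
\[
\Pi_t-\Pi_{t-1}=\frac{\zeta_t}2+\frac1{64}\big\|D^{-1/2}E_tU_{t-1}\Theta^{1/2}\big\|_F^2\le\frac{\zeta_t}2+\frac{B}{8T^2}.
\]
There are at most $TH$ such steps. By Theorem~\ref{thm:norm},
\[
-\E\sum_t\zeta_t\le2H+\frac{H\,\E B}{4T}\lesssim H\Lambda .
\]
Substituting in \eqref{eq:concave} and dividing by $T$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
We first bound $h$ on $[-\frac12,\frac12]$. By (i), the coefficient of $\theta^k$ in $h$ is at most $2^{T-k}$ in modulus. So the Taylor polynomial $p$ of degree $2T$ satisfies $|h-p|\le1$ on the unit disc.

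For the nodes $-T,\dots,T$, all Lagrange basis polynomials have modulus at most $1$ on $[-\frac12,\frac12]$. Indeed, for $0<|y|\le\frac12$ and any node $g$,
\[
\prod_{k\ne g}|y-k|=\frac{|y|}{|y-g|}\prod_{k=1}^T(k^2-y^2)\le(T!)^2\le(T+g)!\,(T-g)!=\prod_{k\ne g}|g-k| .
\]
Given a real $|\theta|\le\frac12$, interpolate $p$ at the $2T+1$ consecutive grid points centered at a grid point nearest to $\theta$. All of them are covered by (iii). We obtain
\[
|h(\theta)|\le(2T+1)(M+1)+1\le7TM=:e^{\Gamma}.
\]

Next we record a form of the maximum principle. Consider a sector with vertex $0$, radius $\rho$ and angle $\pi/q$, where $q\in\{1,2\}$. If $|h|\le K$ on its two radii and $|h|\le Ke^{s}$ on its arc, with $s\ge0$, then in the sector
\begin{equation}\label{eq:sector}
|h(\theta)|\le K\exp\big(3s(|\theta|/\rho)^q\big).
\end{equation}
To see this, rotate the sector to $0\le\arg\theta\le\pi/q$, and put $z=(\theta/\rho)^q$ and $u=2\operatorname{Im}z+\operatorname{Re}(z^2)$. The function $u$ is harmonic, and it is nonnegative on the radii. On the arc it equals $1+2y-2y^2\ge1$, where $y=\operatorname{Im}z\in[0,1]$. Since $\log|h|$ is subharmonic, $\log|h|\le\log K+su\le\log K+3s|z|$.

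Suppose that $\Gamma\le T$. Applying \eqref{eq:sector} to the four quadrants of radius $\frac12$ gives $|h(\theta)|\le\exp(\Gamma+12T|\theta|^2)$ for $|\theta|\le\frac12$. In particular $|h|\le e^{4\Gamma}$ on the disc of radius $\rho=\frac12\sqrt{\Gamma/T}$. Now apply \eqref{eq:sector} to the left and right halves of this disc, using (ii). This gives $|h(\theta)|\le2\exp(12\Gamma|\theta|/\rho)$. Cauchy's estimate on the circle of radius $\rho/(12\Gamma)$ yields
\[
|h'(0)|\le24e\Gamma/\rho=48e\sqrt{T\Gamma}.
\]
If $\Gamma>T$, apply \eqref{eq:sector} to the left and right halves of the unit disc with $K=2$ and $s=T$. Cauchy's estimate at radius $1/(3T)$ gives $|h'(0)|\le6eT\le48e\sqrt{T\Gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Keep the notation $\zeta_t=\langle w_{i_t},v_{j_t}-v_{k_t}\rangle$, with $\zeta_t=0$ at skipped steps. Let $\kappa$ be the initial value of $\max_a\langle u_a,\Theta^{-1}u_a\rangle$, and put
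\[
\xi=\max_{i}\ \max_{0\le t\le N}\ \frac1{4b_i}\sum_{s\le t,\ i_s=i}\zeta_s\ \ge0 .
\]
A step that uses word $i$ changes $\langle w_i,\Theta^{-1}w_i\rangle$ by
\[
\frac{\zeta_t}{4b_i}+\frac{\|\Theta^{1/2}(v_{j_t}-v_{k_t})\|^2}{64b_i^2}\le\frac{\zeta_t}{4b_i}+\frac{T^2B}{16b_i^2}.
\]
There are at most $Tb_i$ such steps, and $\Theta^{-1}\succeq I$. So $\|w_i\|^2\le\kappa+\xi+B/16$ at all times. Each use of $v_j$ moves it by at most $\sqrt B/(8b_{n+j})$. So $\|v_j\|\le\sqrt\kappa+T\sqrt B/8$, and $\|v_j\|^2/T^2\le2\kappa+B/32$. As $B$ is finite, these bounds give $B\le3(\kappa+\xi)$.

Let $q_t(k)$ be the probability of the guess $k$ at a step that is not skipped, given $U_0$ and the past. Then $e^{\zeta_t}=q_t(j_t)/q_t(k_t)$, whose conditional mean is at most $n+1\le2n$. Consequently the running product of $e^{\zeta_s}/(2n)$ over the steps that use word $i$ is a nonnegative supermartingale. The maximal inequality and a union bound give
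\[
\mathbb P\big(\xi>T\log(2n)+x\big)\le ne^{-x}\qquad(x\ge0).
\]
Hence $\E\xi^2\lesssim T^2\Lambda^2$.

Initially $\langle u_a,\Theta^{-1}u_a\rangle\le d\|u_a\|^2$, which is the average of $d$ squared standard Gaussians. By Jensen's inequality $\E e^{\kappa/4}\le2n\sqrt2$, and so $\E\kappa^2\lesssim\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Let $\cF_t$ be generated by the guesses up to step $t$, and not by $U_0$. This is a finite $\sigma$-field. It determines $\Phi_t$. It also determines whether step $t+1$ is skipped and which candidates remain at that step. Put $\bar B_t=\E[B\mid\cF_t]$.

The joint density of $U_0$ and the guesses up to step $t$ is
\[
p_t=\varphi(U_0)\prod_{s\le t}q_s(k_s).
\]
Here $\varphi$ is the Gaussian density, the product omits skipped steps, and $q_s$ is the softmax of the numbers $z_{s,k}=(Z_{s-1})_{i_sk}$ over the remaining candidates. For fixed guesses, each $z_{s,k}$ is a quadratic form in $U_0$. So $p_t$ is smooth and positive in $U_0$, it is bounded by $\varphi$, and $\nabla\log p_t$ grows at most linearly.

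Fix $g$. Let $Y\in\R^{2n\times m}$ consist of the columns of $U_0$ with step size $\theta_g$, and abbreviate $\Phi_t=\Phi_t(\theta_g)$. Differentiating with the guesses held fixed, define
\[
S_t=\nabla_Y\log p_t,\qquad F_t=\E[S_tS_t^T\mid\cF_t],\qquad
\Sigma_t=\E[YY^T\mid\cF_t],\qquad X_t=\Phi_t\Sigma_t\Phi_t^T .
\]
The last three are $2n\times2n$ matrices. We add a superscript $g$ when needed. Since $S_0=-d^2Y$, we have $F_0=md^2I$. Since $\sum_gX_t^g=\E[U_tU_t^T\mid\cF_t]$, every word $i$ and every context $k$ satisfy
\begin{equation}\label{eq:diag}
\sum_ge_i^TX_t^ge_i\le\bar B_t,\qquad\sum_gf_k^TX_t^gf_k\le T^2\bar B_t .
\end{equation}

\emph{Step 1: the Cram\'er--Rao inequality.} Integration by parts in $U_0$ gives $\E[(S_t)_{ac}Y_{a'c}\mid\cF_t]=-\delta_{aa'}$ for each column $c$. Summing over the $m$ columns, $\E[S_tY^T\mid\cF_t]=-mI$. The conditional second moment matrix of the pair $(S_t,Y)$ is therefore
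\[
\begin{pmatrix}F_t&-mI\\-mI&\Sigma_t\end{pmatrix}\succeq0 .
\]
It follows that $F_t$ is invertible, and that
\begin{equation}\label{eq:CR}
F_t^{-1}\preceq m^{-2}\Sigma_t,\qquad\Phi_tF_t^{-1}\Phi_t^T\preceq m^{-2}X_t .
\end{equation}

\emph{Step 2: the information grows slowly.} At a skipped step, $F_t=F_{t-1}$. At any other step, write $i=i_t$. Then
\[
S_t-S_{t-1}=\nabla_Yz_{t,k_t}-\sum_kq_t(k)\nabla_Yz_{t,k},
\qquad
\nabla_Yz_{t,k}=\Phi_{t-1}^T\big(e_i(v_k^g)^T+f_k(w_i^g)^T\big),
\]
where $w_i^g,v_k^g\in\R^m$ are the coordinates with step size $\theta_g$, taken before the update. The increment has mean zero given $U_0$ and $\cF_{t-1}$. Hence
\begin{equation}\label{eq:increment}
\E[F_t\mid\cF_{t-1}]-F_{t-1}\preceq\E\Big[\sum_kq_t(k)\,\nabla_Yz_{t,k}(\nabla_Yz_{t,k})^T\ \Big|\ \cF_{t-1}\Big].
\end{equation}
By \eqref{eq:CR},
\begin{align*}
\tr\big((\nabla_Yz_{t,k})^TF_{t-1}^{-1}\nabla_Yz_{t,k}\big)
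&\le\frac1{m^2}\big\|X_{t-1}^{1/2}\big(e_i(v_k^g)^T+f_k(w_i^g)^T\big)\big\|_F^2\\
&\le\frac{2B}{m^2}\big(T^2\,e_i^TX_{t-1}e_i+f_k^TX_{t-1}f_k\big).
\end{align*}
By \eqref{eq:diag}, the sum of the right side over $g$ is at most $4T^2B\bar B_{t-1}/m^2$, for every $k$. Concavity gives $\log\det F_t-\log\det F_{t-1}\le\tr\big(F_{t-1}^{-1}(F_t-F_{t-1})\big)$. Together with \eqref{eq:increment}, this yields
\[
\sum_g\E\big[\log\det F_t^g-\log\det F_{t-1}^g\mid\cF_{t-1}\big]
\le\frac{4T^2}{m^2}\bar B_{t-1}^2\le\frac{4T^2}{m^2}\E[B^2\mid\cF_{t-1}].
\]
Put $G^g=F_N^g/(md^2)$. The event that step $t$ is not skipped belongs to $\cF_{t-1}$, and it occurs for at most $TH$ values of $t$. Summing over $t$, and using $m=d/(2T)$ and Theorem~\ref{thm:norm},
\begin{equation}\label{eq:logdet}
\sum_g\E\log\det G^g\le\frac{4T^3H}{m^2}\,\E B^2\lesssim\frac{HT^7\Lambda^2}{d^2}.
\end{equation}

\emph{Step 3: counting large eigenvalues.} By \eqref{eq:CR},
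\[
\E\tr(G^g)^{-1}\le\frac{d^2}m\,\E\|Y\|_F^2=2n .
\]
The function $\psi(\lambda)=\log\lambda+\lambda^{-1}-1$ is nonnegative for $\lambda>0$, and exceeds $1$ for $\lambda>e^2$. So the expected number of eigenvalues of $G^g$ above $e^2$ is at most
\[
\E\tr\psi(G^g)\le\E\log\det G^g .
\]
Let $\cS_g$ be the span of the eigenvectors with eigenvalue at most $e^2$. By \eqref{eq:logdet}, the intersection $\bigcap_g\cS_g$ has expected codimension $\lesssim HT^7\Lambda^2/d^2$. For $x\in\cS_g$, \eqref{eq:CR} and \eqref{eq:diag} give
\[
\|\Phi_Nx\|^2\le\|\Phi_NF_N^{-1}\Phi_N^T\|\;x^TF_Nx\le\frac{\tr X_N}{m^2}\;e^2md^2\|x\|^2\le2e^2nT^2d^2\bar B_N\|x\|^2 .
\]
If $\bar B_N\le nd^2$, take $\cS=\bigcap_g\cS_g$. Then $\|\Phi_Nx\|\le4nTd^2\|x\|\le Hd^2\|x\|$ on $\cS$. Otherwise take $\cS=\{0\}$. By Markov's inequality the second case has probability $\lesssim T\Lambda/(nd^2)$, so it adds $\lesssim T\Lambda/d^2$ to the expected codimension.
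\end{proof}

\section{Examples}

\subsection{Sparse co-occurrences: the nonlinearity is beneficial}

Let $P$ be any doubly stochastic matrix with at most $s$ nonzero entries in each row and column. The random walk on an $s$-regular graph is an example. We measure the error of a row-stochastic matrix $Q$ by the average relative entropy
\[
\mathrm{KL}(P,Q)=\frac1n\sum_{i,j}P_{ij}\log\frac{P_{ij}}{Q_{ij}} .
\]
If $Q$ is the row-wise softmax of $Z$, then $L(Z)=\sum_{i,j}P_{ij}\log Q_{ij}$.

Compare with $Z_{ij}=\log(1+n^2P_{ij})$. Its softmax is at least $\frac n{n+1}P$ entrywise, so $L(Z)\ge\sum_{i,j}P_{ij}\log P_{ij}-1$. Its row and column sums are at most $3s\log n$, so $\|Z\|\le3s\log n$ and $\|Z\|_*\le3sn\log n$. Given $0<\delta<1$, apply Theorem~\ref{thm:main} with $\varepsilon=\delta/(10s\log n)$ and $d\ge\gamma^{24}$. The softmax $\hat Q$ of the output satisfies
\[
\E\,\mathrm{KL}(P,\hat Q)\le\delta+\frac1n .
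\]
For fixed $s$ and $\delta$, the ascent thus learns every such matrix in dimension polylogarithmic in $n$.

No low-rank approximation of $P$ does this. If $Q$ is row-stochastic of rank $d'$, then $\langle P,Q\rangle\le\|Q\|_*\le\sqrt{d'n}$. Each row of $P$ has entropy at most $\log s$. Jensen's inequality therefore gives
\[
\mathrm{KL}(P,Q)\ge\frac12\log\frac n{d'}-\log s ,
\]
so bounded error requires rank of order $n/s^2$.

The spectral embedding can fail even when it is followed by an arbitrary nonlinear decoder. Let $d'\le n-3$. Let $P$ be the identity on $d'$ words. On the other words, arranged in a cycle, let it move left, move right or stay with probability $1/3$ each. The eigenvalue $1$ of $P-\frac1n\mathbf 1$ has multiplicity $d'$, its eigenvectors are constant on the cycle, and all other eigenvalues have smaller modulus. So in every dimension up to $d'$, the spectral method gives the same vector to all words of the cycle. Any $Q$ whose rows are a function of these vectors has
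\[
\mathrm{KL}(P,Q)\ge\Big(1-\frac{d'}n\Big)\log\frac{n-d'}3 .
\]
For $d'=\lfloor n/2\rfloor$ this is of order $\log n$, although $s=3$.

\subsection{Latent vectors are recovered}

Suppose that $P$ is doubly stochastic and follows a log-bilinear model, in the spirit of \cite{arora}:
\[
nP_{ij}=\exp\langle w_i^*,v_j^*\rangle,\qquad\|w_i^*\|,\|v_j^*\|\le\rho .
\]
The latent dimension is arbitrary, and the latent vectors need not be random. Put $Z^*=W^*V^{*T}$. Run the algorithm for $\Lns$ as in Theorem~\ref{thm:main}, with $d\ge\gamma^{24}\sqrt n$, and let $\Delta=\hat Z-Z^*$.

The $(i,j)$ term of $n\Lns$ is a concave function of $Z_{ij}$ with its maximum at $Z^*_{ij}$. Within distance $1$ of that point, its second derivative is at most $-2c_\rho$, where $c_\rho>0$ depends only on $\rho$. Hence
\[
\frac{c_\rho}{n}\,\E\sum_{i,j}\min\big(\Delta_{ij}^2,|\Delta_{ij}|\big)\le\Lns(Z^*)-\E\Lns(\hat Z)\le\varepsilon n(1+2\rho^2).
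\]
By Cauchy--Schwarz,
\[
\frac1{n^2}\,\E\sum_{i,j}\big|\langle w_i,v_j\rangle-\log(nP_{ij})\big|\le C_\rho\sqrt\varepsilon .
\]
So the trained embedding approximates the pointwise mutual information of a typical pair, although it has seen only $\tilde O(n)$ of the $n^2$ pairs.

Suppose also that $\Sigma^*=\frac1n\sum_jv_j^*v_j^{*T}\succeq\lambda I$ with $\lambda>0$, and put $A=(\Sigma^*)^{-1}\frac1n\sum_jv_j^*v_j^T$. Then $Aw_i-w_i^*=(\Sigma^*)^{-1}\frac1n\sum_j\Delta_{ij}v_j^*$, and therefore
\[
\frac1n\,\E\sum_i\|Aw_i-w_i^*\|\le\frac{\rho\,C_\rho\sqrt\varepsilon}{\lambda}.
\]
A single linear map takes the trained word vectors to the latent ones, up to a small average error.

\end{document}
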